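# Limit Laws Shared by All Root-n Equivalent Distribution Function Estimators Are Normal or Lognormal Almost Everywhere

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F_n$ be the empirical distribution function of a random sample from $F$, and let $\|\cdot\|$ be the sup-norm or another norm in which Donsker's theorem holds. Suppose that Borel functionals $T_n$, centered and scaled in any way, have the same nondegenerate limit law at every estimator $\hat F_n$ with $n^{1/2}\|\hat F_n-F_n\|\xrightarrow{p}0$. We show that for almost every $F$ this law is normal or, up to sign and location, lognormal. If $T_n=T$ does not depend on $n$, the law is normal and the rate is $n^{1/2+o(1)}$. Moreover, if all the $T(\hat F_n)$ are root-$n$ consistent, then for almost every $F$ they are asymptotically linear. No smoothness of the functionals is assumed. "Almost every" refers to any prior with independent, absolutely continuous coordinates whose scores span the nonparametric tangent space.

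## 1. Introduction

Many estimators of a distribution function $F$ agree to first order with the empirical distribution function $F_n$. Call a sequence of possibly randomized estimators $\hat F_n$ *close* if, under $F$,

$$n^{1/2}\|\hat F_n-F_n\|\xrightarrow{p}0. \tag{1.1}$$

Boos (1986) gave conditions under which integrated kernel estimators are close in the sup-norm and the $L_1$ norm. Yukich (1992), van der Vaart (1994), and Giné and Nickl (2008) treated other norms. Boos used (1.1) to transfer limit laws between $T(F_n)$ and $T(\hat F_n)$ for Lipschitz functionals $T$. The same transfer accompanies any limit theorem deduced from Donsker's theorem by continuous mapping or the delta method, because such a proof uses only the weak limit of $n^{1/2}(F_n-F)$.

We ask which limit laws can be shared by all close estimators. At a single nondegenerate $F$ any law can, as one sees by applying a quantile transformation to a standardized mean. The Kolmogorov and chi-square laws are familiar instances.

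Theorem 1 shows that this variety is confined to a null set of distributions. For arbitrary Borel functionals $T_n$, in any norm for which Donsker's theorem holds, only three nondegenerate types remain elsewhere: the normal, the lognormal and the reflected lognormal. Centering and scaling may depend on $F$. Theorem 2 shows that for a fixed functional only the normal type remains, and that the rate is $n^{1/2+o(1)}$. Theorem 3 concerns existence of the limit. For almost every $F$, either all the $T(\hat F_n)$ are asymptotically linear, or one of them loses at least half its mass to infinity, along a subsequence, on the root-$n$ scale. Examples show that all three types occur, that the distance in (1.1) cannot be reduced in Theorem 1, and that one half is the best constant in Theorem 3.

The closest earlier result known to us is Le Cam's almost everywhere convolution theorem (van der Vaart (1998), Theorem 8.9). It starts from a differentiable estimand and the rate $n^{1/2}$, and shows that almost every limit law has a normal convolution factor. The other factor is unrestricted. In Theorem 1 neither an estimand nor a rate is given, and the whole law is identified. Shapiro (1991), Dümbgen (1993), and Fang and Santos (2019) studied the nonnormal limits of directionally differentiable functionals at a fixed $F$. Putter and van Zwet (1996) confined failure of resampling to a set of the first category. For Lipschitz maps, almost everywhere differentiability in infinite dimensions is due to Mankiewicz (1973), Aronszajn (1976) and others, and our null sets are modeled on theirs.

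Several ideas in the proofs are borrowed. Comparing $F$ with most of its neighbors goes back to Le Cam and to Bahadur (1964); Falconer (2002) used a similar argument for tangent fields. The semicontinuous limits below are $\Gamma$-limits (Dal Maso (1993)); see Bücher, Segers and Volgushev (2014) for a related statistical use. The main new step is Lemma 1, a rigidity property of Gaussian shifts, proved with entire functions in the manner of Cramér (1936). Section 2 contains the results and proofs, and Section 3 gives applications.

## 2. Main Results

Let $\mathcal G$ be a countable class of Borel functions on $\mathbb R^d$ with a finite envelope, and let $\mathcal P$ be the set of distributions which integrate the envelope. We identify $G\in\mathcal P$ with the element $g\mapsto\int g\,dG$ of $\ell^\infty(\mathcal G)$, assume that this identification is one-to-one, and write $\|\cdot\|$ for the norm of $\ell^\infty(\mathcal G)$. A *functional* is a real map on $\mathcal P$ which is Borel for the topology of weak convergence. Throughout, $X_1,\dots,X_n$ are independent with distribution $F\in\mathcal P$. We require

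**(D)** $n^{1/2}(F_n-F)\Rightarrow B$ in $\ell^\infty(\mathcal G)$, where $B$ is a tight Gaussian element.

Condition (D) holds at every $F$ for the sup-norm and for the supremum over halfspaces. For the $L_1$ norm on the line, given by a countable class of Lipschitz functions, it holds when $\int\{F(1-F)\}^{1/2}dx<\infty$ (Giné and Zinn (1986)).

We use the following standard consequences of (D). Let $H$ be the space of mean zero functions in $L^2(F)$, identified with a sequence space through an orthonormal basis $(e_i)$. Define the bounded operator $J:H\to\ell^\infty(\mathcal G)$ by $(Js)(g)=\int gs\,dF$. Then

$$B=\sum_i Z_iJe_i,$$

where $Z=(Z_i)$ has independent standard normal coordinates. The support $E$ of $B$ is the closure of $JH$. The law of $B+Js$ is equivalent to that of $B$, and is continuous in $s\in H$ for total variation (Bogachev (1998), Chapters 2 and 3). For $\psi\in H$ and close $\hat F_n$,

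$$\Big(n^{1/2}(\hat F_n-F),\ n^{-1/2}\sum\psi(X_i)\Big)\Rightarrow(B,\langle\psi,Z\rangle). \tag{2.1}$$

If the $n$th sample comes instead from $F^{(n)}$, where $n^{1/2}[(dF^{(n)})^{1/2}-(dF)^{1/2}]\to\frac12s\,(dF)^{1/2}$ in quadratic mean, then

$$n^{1/2}(F_n-F)\Rightarrow B+Js \tag{2.2}$$

(van der Vaart and Wellner (1996), Theorem 3.10.12). By Theorem 1.10.4 of the same book, each of these convergences can be realized almost surely.

Null sets are defined through priors of the following kind.

**(P)** The random distribution $F_\xi$ is a Borel function of $\xi=(\xi_0,\xi_1,\dots)$. The coordinates are independent, $\xi_0$ takes values in a Polish space, and $\xi_1,\xi_2,\dots$ are real with Lebesgue densities. For $u\in\mathbb R^k$, let $\xi+u$ denote $\xi$ with $u$ added to $(\xi_1,\dots,\xi_k)$. For almost all $\xi$ and every $k$, the model $u\mapsto F_{\xi+u}$ is differentiable in quadratic mean at $0$, with scores $s_1,\dots,s_k$. The scores $s_1,s_2,\dots$ span a dense subspace of the space $H$ belonging to $F_\xi$.

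A statement holds for *almost every* $F$ if it holds with probability one under every prior satisfying (P).

For example, take any $F_0\in\mathcal P$ and bounded functions $g_i$ spanning a dense subspace of $L^2(F_0)$. If $\sum\xi_ig_i$ converges uniformly with probability one, then

$$dF_\xi\propto\exp\Big(\sum\xi_ig_i\Big)dF_0 \tag{2.3}$$

satisfies (P). Thus a property of almost every $F$ holds after an arbitrarily small random tilt of any distribution, whether smooth, discrete or singular. Dirichlet processes and Pólya trees with values in $\mathcal P$ also satisfy (P), with $\xi_1,\xi_2,\dots$ the logits of their beta variables.

Fubini's theorem and Lebesgue's density theorem give, for every Borel set $A$, almost all $\xi\in A$, and all $k$,

$$1\{\xi+n^{-1/2}u\in A\}\to1\quad\text{in measure on bounded sets of }u\in\mathbb R^k. \tag{2.4}$$

The first two theorems concern the following property of functionals $T_1,T_2,\dots$ at $F$.

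**(E)** There are constants $a_n>0$ and $c_n$ and a nondegenerate law $\mu$, all of which may depend on $F$, such that $a_n[T_n(\hat F_n)-c_n]\Rightarrow\mu$ for every close $\hat F_n$.

**THEOREM 1.** *Let $T_1,T_2,\dots$ be any functionals. For almost every $F$ satisfying (D) and (E), $\mu$ is the law of $R(N)$, where $N$ is standard normal and $R$ is an increasing function of one of the forms*

$$R(z)=\alpha+\beta z,\qquad R(z)=\alpha+\beta e^{\sigma z}.$$

*Every subsequence contains a further one along which, for some unit vector $\psi\in H$ and all close $\hat F_n$,*

$$a_n[T_n(\hat F_n)-c_n]=R\Big(n^{-1/2}\sum\psi(X_i)\Big)+o_p(1). \tag{2.5}$$

*If the sequence $a_n$ is given in advance, independently of $F$, then $\mu$ is normal for almost every such $F$.*

The proof rests on two lemmas.

**LEMMA 1.** *Let $Z$ be a finite or infinite sequence of independent standard normal variables, and let $\phi$ be a real Borel function with $Y=\phi(Z)$ nondegenerate. Suppose that for each square summable $y$ there are $a(y)>0$ and $b(y)$ such that*

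$$\phi(Z+y)\overset{d}{=}a(y)Y+b(y).$$

*Then there is a square summable $\theta\ne0$ such that, almost surely,*

$$Y=\alpha+\langle\theta,Z\rangle\qquad\text{or}\qquad Y=\alpha+\beta e^{\langle\theta,Z\rangle}.$$

*If $a\equiv1$, the first form holds.*

PROOF. The law of $Z+y$ has density $\exp(\langle y,Z\rangle-|y|^2/2)$ with respect to that of $Z$. By the convergence of types theorem, $a$ and $b$ are therefore unique and continuous, with $a(0)=1$ and $b(0)=0$.

These densities span a dense subspace of $L^2$, so a bounded function $h$ is determined almost surely by the map $y\mapsto \mathrm Eh(Z+y)$. We call this *completeness*. Also, if $|h|\le1$, the density formula extends $t\mapsto \mathrm Eh(Z+y+tw)$ to an entire function with

$$|\mathrm Eh(Z+y+tw)|\le\exp\{|w|^2(\operatorname{Im}t)^2/2\}. \tag{2.6}$$

Let $\chi$ be the characteristic function of $Y$.

*Step 1.* Let $r$ be a continuous real function with $r(0)=0$. Suppose that on each line, $t\mapsto e^{ir(y+tw)}$ extends to an entire function $K$ bounded by $C\exp\{C(\operatorname{Im}t)^2\}$. We claim that $r$ is linear.

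The identity $K(t)\overline{K(\bar t)}=1$ holds for real $t$, hence everywhere, so $K$ has no zeros. By Hadamard's factorization theorem, $r(y+tw)$ is a polynomial in $t$ of degree at most two. A quadratic term would make $K$ unbounded on the line $\operatorname{Im}t=1$. Thus $r$ is affine on every line, and the claim follows.

*Step 2.* Suppose that $a\equiv1$. Then $\mathrm Ee^{iv\phi(Z+y)}=\chi(v)e^{ivb(y)}$. Choosing $v\ne0$ with $\chi(v)\ne0$, we get $b(y)=\langle\theta,y\rangle$ from (2.6) and Step 1. For each real $v$, completeness now gives

$$e^{ivY}=\chi(v)e^{v^2|\theta|^2/2}e^{iv\langle\theta,Z\rangle}\quad\text{a.s.}$$

Hence $Y-\langle\theta,Z\rangle$ is constant.

*Step 3.* In general, let $Z'$ be an independent copy of $Z$, and put

$$h(z,z')=|\phi(z)-\phi(z')|^{iv}\,1\{\phi(z)\ne\phi(z')\}.$$

Then $\mathrm Eh(Z+y,Z'+y)=a(y)^{iv}\,\mathrm Eh(Z,Z')$. The last factor is nonzero for small $v$, because $Y$ is nondegenerate. Applying (2.6) to $(Z,Z')$ and then Step 1, we obtain $a(y)=e^{\langle\theta,y\rangle}$ for some $\theta$. By Step 2 we may assume that $\theta\neq0$.

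*Step 4.* For each $w$ there is a constant $C_w$ such that

$$|b(y+w)-b(y)|\le C_w\,a(y)\quad\text{for all }y. \tag{2.7}$$

Indeed, one affine map carries the laws of $\phi(Z+y)$ and $\phi(Z+y+w)$ to those of $Y$ and $a(w)Y+[b(y+w)-b(y)]/a(y)$. Their total variation distance is at most that between the laws of $Z$ and $Z+w$, which is less than one. So the shift is bounded in $y$.

Fix $w_0$ with $\langle\theta,w_0\rangle=-1$. Summing (2.7) shows that $b(y+jw_0)$ has a limit $\alpha$ as $j\to\infty$, with $|b(y)-\alpha|\le2C_{w_0}a(y)$. The limit does not depend on $y$, since $|b(y+jw_0)-b(jw_0)|\le C_ye^{-j}$. Replacing $\phi$ by $\phi-\alpha$ replaces $b$ by $b-\alpha+\alpha a$. We may therefore assume that $|b|\le Ca$.

*Step 5.* We show that now $b\equiv0$. Fix $w$ with $\langle\theta,w\rangle=1$ and a real number $s$. For real $t$ put

$$K_v(t)=\mathrm Ee^{iv\phi(Z+tw)}=e^{ivb(tw)}\chi(ve^t),\qquad q(t)=e^sb((t-s)w)-b(tw).$$

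Then

$$K_{ve^s}(t-s)=e^{ivq(t)}K_v(t). \tag{2.8}$$

As $v\to0$, the entire functions $K_v$ tend to $1$ uniformly on compact sets, by dominated convergence in the density formula. Taking logarithms in (2.8), with $v$ small, extends $q$ analytically to any given disc. So $q$ is entire, and (2.8) holds on $\mathbb C$.

Take $v=1$. The function $K_1$ is not identically zero, since $|K_1(t)|\to1$ as $t\to-\infty$. Thus $e^{iq}$ is an entire quotient of entire functions of order at most two. It then has order at most two itself, and $q$ is a polynomial. But $|q(t)|\le2Ce^t$ for real $t$, so $q\equiv0$. Setting $t=s$ gives $b(sw)=0$. Hence $b(y)=0$ whenever $\langle\theta,y\rangle\neq0$, and for all $y$ by continuity.

We now have $\phi(Z+y)\overset d=e^{\langle\theta,y\rangle}Y$. The law of the sign of $\phi(Z+y)$ does not depend on $y$, so by completeness the sign of $Y$ is almost surely constant. It is not zero, because $Y$ is nondegenerate. Step 2, applied to $\log|\phi|$, finishes the proof. ∎

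The second lemma produces a function to which Lemma 1 can be applied. Assume (D), put $D_n=\{n^{1/2}(G-F):G\in\mathcal P\}$, and let $\phi_n$ be real functions on $D_n$. Let $\mathcal O$ be the family of open balls in $\ell^\infty(\mathcal G)$ with rational radii and centers in a fixed countable dense subset of $E$. By (D), each such ball meets $D_n$ for all large $n$.

Every subsequence contains a further one along which the limits

$$S(O)=\lim\sup_{O\cap D_n}\phi_n,\qquad I(O)=\lim\inf_{O\cap D_n}\phi_n$$

exist in $[-\infty,\infty]$ for all $O\in\mathcal O$; here the supremum and infimum are over $O\cap D_n$, and the limit is in $n$. For such a subsequence and $x\in E$, define

$$\phi^+(x)=\inf_{O\ni x}S(O),\qquad\phi^-(x)=\sup_{O\ni x}I(O).$$

Then $\phi^+$ is upper semicontinuous and $\phi^-$ is lower semicontinuous. Whenever $x_n\in D_n$ and $x_n\to x\in E$,

$$\phi^-(x)\le\liminf_n\phi_n(x_n)\le\limsup_n\phi_n(x_n)\le\phi^+(x). \tag{2.9}$$

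Such a sequence exists for each $x\in E$, so $\phi^-\le\phi^+$.

**LEMMA 2.** *Assume (D) and (E), and let $\phi_n(x)=a_n[T_n(F+n^{-1/2}x)-c_n]$. Along any subsequence as above, $\phi^+(B)=\phi^-(B)$ almost surely, and their common law is $\mu$.*

PROOF. Realize the convergence in (D) almost surely. Enumerate $\mathcal O$, and let $O_j(x)$ be the first ball of radius $1/j$ containing $x$. Any ball containing $x$ contains $O_j(x)$ for large $j$, so $S(O_j(x))\to\phi^+(x)$.

For each $O$ choose points $x_{n,O}\in D_n$, lying in $O$ for large $n$, with $\phi_n(x_{n,O})\to S(O)$. If $j(n)\to\infty$ slowly enough, the countably valued random points $x_n=x_{n,O_{j(n)}(B)}$ satisfy

$$x_n\xrightarrow pB,\qquad\phi_n(x_n)\xrightarrow p\phi^+(B).$$

Put $\hat F_n=F+n^{-1/2}x_n$ along the subsequence and $\hat F_n=F_n$ elsewhere. The conditional law of $\hat F_n$ given the sample defines a randomized estimator, and this estimator is close. By (E), $\phi^+(B)$ has law $\mu$. The same argument applies to $\phi^-(B)$. Two ordered random variables with the same law are equal almost surely. ∎

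PROOF OF THEOREM 1. Fix a prior satisfying (P), and let $\lambda$ be the Lévy metric. For a law $\nu$ define

$$\tau_n(\xi,\nu)=\inf_{a>0,\ c}\lambda\big(\mathcal L_\xi\{a[T_n(F_n)-c]\},\nu\big),$$

where $\mathcal L_\xi$ denotes the law under sampling from $F_\xi$. The infimum may be restricted to rational $a$ and $c$, so $\tau_n$ is Borel in $\xi$. Consider the sets

$$A(\nu,q,m)=\{\xi:\tau_n(\xi,\nu)<q\text{ for all }n\ge m\},$$

where $\nu$ runs over a countable dense set of laws, $q$ is rational, and $m$ is an integer. Discard the countably many null sets on which (2.4) fails for one of them, and the null set in (P).

Let $\xi$ be a remaining point such that $F=F_\xi$ satisfies (D) and (E). Given rational $q>0$, choose $\nu$ with $\lambda(\nu,\mu)<q/2$. Then $\xi\in A(\nu,q,m)$ for some $m$, and on this set $\tau_n(\cdot,\mu)<2q$ for $n\geq m$. By (2.4), $\tau_n(\xi+n^{-1/2}u,\mu)\to0$ in measure on bounded subsets of each $\mathbb R^k$. From any subsequence extract one along which this convergence holds for all $k$ and almost all $u$, and along which $\phi^\pm$ are defined.

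Take such a $u$, put $s=\sum u_is_i$, and sample from $F_{\xi+n^{-1/2}u}$. The laws of $B+Js$ and $B$ are equivalent. Hence (2.2), (2.9) and Lemma 2 give

$$a_n[T_n(F_n)-c_n]\Rightarrow\phi^+(B+Js),$$

and this limit is finite and nondegenerate. Since $\tau_n\to0$, another affine normalization of the same statistics converges to $\mu$. By convergence of types,

$$\phi^+(B+Js)\overset d=a(s)\phi^+(B)+b(s)\quad\text{with }a(s)>0. \tag{2.10}$$

The vectors $s$ obtained in this way are dense in $H$. Continuity in total variation and a second use of convergence of types extend (2.10) to all $s\in H$.

Replacing $Z$ by $Z+s$ replaces $B$ by $B+Js$, so Lemma 1 applies. It yields

$$\phi^+(B)=\phi^-(B)=R(\langle\psi,Z\rangle)\quad\text{a.s.} \tag{2.11}$$

for a unit vector $\psi$ and an increasing $R$ of the stated form. The function $R$ is determined by the quantiles of $\mu$, so it does not depend on the subsequence. Now (2.5) follows from (2.1), (2.9) and (2.11).

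If $a_n$ is given in advance, define $\tau_n$ with $a=a_n$ and take the infimum over $c$ only. The same argument gives (2.10) with $a(s)=1$, and Lemma 1 makes $R$ affine. ∎

For the examples take $d=1$ and the sup-norm, and let $m(G)=\int\arctan x\,dG(x)$. Then $|m(G)-m(G')|\le\pi\|G-G'\|$, and $n^{1/2}[m(F_n)-m(F)]$ has a nondegenerate normal limit whenever $F$ is nondegenerate.

EXAMPLE 1. All three types occur at every nondegenerate $F$. Take $T_n=m$, or take $T_n=\pm\exp(n^{1/2}m)$ with $a_n=\exp\{-n^{1/2}m(F)\}$ and $c_n=0$.

EXAMPLE 2. The distance in (1.1) cannot be reduced. Fix $\varepsilon_n\to0$ and any law $\mu$, with quantile function $Q$ and the convention $Q(0)=0$. Choose $L_n\to\infty$ with $L_n\varepsilon_n\to0$ and $L_n=o(n^{1/2})$, and let

$$T_n(G)=Q\big(\text{fractional part of }L_nn^{1/2}m(G)\big).$$

For nondegenerate $F$ and each integer $k\ne0$,

$$|\mathrm E\exp\{2\pi ikL_nn^{1/2}m(F_n)\}|\le e^{-cL_n^2}$$

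for some $c>0$ and all large $n$. So the fractional part is asymptotically uniform. It follows that $T_n(\hat F_n)\Rightarrow\mu$ at every nondegenerate $F$, for all estimators with $\|\hat F_n-F_n\|\le\varepsilon_nn^{-1/2}$.

The lognormal limits in Example 1 use functionals which change with $n$. The next theorem shows that this is necessary, and that a fixed functional has essentially no choice of rate.

**THEOREM 2.** *Let $T_n=T$ for all $n$. For almost every $F$ satisfying (D) and (E), the law $\mu$ is normal and $a_n=n^{1/2+o(1)}$. If $c_n=T(F)$, then $\mu$ has mean zero.*

PROOF. Let $F$ be a point at which the preceding proof applies. Take any subsequence of integers $n$, together with integers $n'\in\{2n,2n+1\}$. After further extraction, (2.11) holds along $n$ with a vector $\psi$, and along $n'$ with a vector $\psi'$.

We first show that $\langle\psi,Z\rangle=\ell(B)$ for a bounded linear functional $\ell$ on $E$. Choose $x_0$ such that $\phi^+(x_0)=\phi^-(x_0)$ lies in the range of $R$, which is an open interval. By semicontinuity, $|R^{-1}(\phi^+)|\le C$ on some ball in $E$ with center $x_0$ and radius $2r$. For $s\in H$, (2.11) gives

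$$\langle\psi,s\rangle=R^{-1}(\phi^+(B+Js))-R^{-1}(\phi^+(B))\quad\text{a.s.}$$

The event $\|B-x_0\|<r$ has positive probability, so $|\langle\psi,s\rangle|\le2C$ whenever $\|Js\|<r$. Thus $Js\mapsto\langle\psi,s\rangle$ extends to the required $\ell$. Define $\ell'$ from $\psi'$ in the same way.

For almost all $x$ under the law of $B$, we have $\phi_n(x_n)\to R(\ell(x))$ whenever $x_n\in D_n$ tends to $x$. Fix such an $x$. The points with the corresponding property along $n'$ are dense in $E$, and $R\circ\ell'$ is continuous. A diagonal choice therefore gives $x_n'\in D_{n'}$ with

$$x_n'\to\sqrt2\,x,\qquad\phi_{n'}(x_n')\to R(\sqrt2\,\ell'(x)).$$

The points $x_n=(n/n')^{1/2}x_n'$ belong to $D_n$, tend to $x$, and represent the same distributions as $x_n'$. Since $T$ is fixed,

$$\phi_{n'}(x_n')=\rho_n\phi_n(x_n)+\kappa_n,\qquad\rho_n=a_{n'}/a_n,\quad\kappa_n=a_{n'}(c_n-c_{n'}).$$

Using two points $x$ with different values of $\ell(x)$, we see that $\rho_n$ and $\kappa_n$ have finite limits $\rho$ and $\kappa$. Hence

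$$R(\sqrt2\,\ell'(B))=\rho R(\ell(B))+\kappa\quad\text{a.s.}$$

Both $\ell(B)$ and $\ell'(B)$ are standard normal. So $\rho>0$, and comparison of quantiles gives $R(\sqrt2z)=\rho R(z)+\kappa$ for all $z$.

This excludes the exponential form of $R$ and forces $\rho=\sqrt2$. If $c_n=T(F)$, then $\kappa=0$ and so $R(0)=0$. Finally, the subsequence was arbitrary, so $a_n/a_{\lfloor n/2\rfloor}\to\sqrt2$. Iteration gives $\log a_n/\log n\to1/2$. ∎

The first two theorems assume that a limit law exists. The last one derives it from a weak form of boundedness.

**THEOREM 3.** *Let $T$ be any functional. For almost every $F$ satisfying (D), exactly one of the following holds.*

(i) *There is $\psi\in H$ such that, for every close $\hat F_n$,*

$$T(\hat F_n)-T(F)=n^{-1}\sum\psi(X_i)+o_p(n^{-1/2}).$$

(ii) *There is a close $\hat F_n$ such that, for every $M$,*

$$\limsup_nP\{n^{1/2}|T(\hat F_n)-T(F)|>M\}\ge\tfrac12.$$

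PROOF. The alternatives clearly exclude each other. Fix a prior satisfying (P). For an integer $M\ge2$ put $p=\frac12+\frac1M$. Let $A_M$ be the set of $\xi$ such that, for all $n\ge M$,

$$P_\xi\Big\{|T(G)-T(F_\xi)|\le Mn^{-1/2}\text{ for all }G\text{ with }\|G-F_n\|<M^{-1}n^{-1/2}\Big\}\ge p. \tag{2.12}$$

The complement of this event is an analytic set, jointly in $\xi$ and the sample. Thus $A_M$ is universally measurable. When the event fails, a violating $G$ can be selected in a universally measurable way, by the Jankov–von Neumann theorem (Bertsekas and Shreve (1978), Chapter 7).

If $\xi$ belongs to no $A_M$, then (2.12) fails along sequences $M_j\to\infty$ and $n_j\uparrow\infty$. Use the selected $G$ at these sample sizes when it exists, and $F_n$ otherwise. This gives (ii).

It remains to prove (i) for almost all $\xi\in A_M$ at which (D) holds. Let $A\subset A_M$ be a Borel set of the same probability, on which the properties in (P) hold.

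*Step 1: differentiability along the coordinates.* Let $\xi$ and $\xi+u$ belong to $A$, with $u\in\mathbb R^k$ small and nonzero. By differentiability in quadratic mean, the total variation distance between the two laws of a sample of size $n$ is at most $Cn^{1/2}|u|$. Take $n=\lfloor(MC|u|)^{-2}\rfloor$. By (2.12) with $G=F_n$, the events

$$|T(F_n)-T(F_\xi)|\le Mn^{-1/2},\qquad|T(F_n)-T(F_{\xi+u})|\le Mn^{-1/2}$$

have $P_\xi$-probabilities at least $p$ and $1/2$. They intersect, so $|T(F_{\xi+u})-T(F_\xi)|=O(|u|)$ as $u\to0$ with $\xi+u\in A$.

A function whose difference quotients have finite approximate upper limit at each point of a set is approximately differentiable almost everywhere on that set (Federer (1969), 3.1.8). By Fubini's theorem, for almost all $\xi\in A$ and every $k$ there is therefore $t_k\in\mathbb R^k$ with

$$n^{1/2}[T(F_{\xi+n^{-1/2}u})-T(F_\xi)]\to t_k\cdot u \tag{2.13}$$

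in measure on bounded sets. Fix such a $\xi$ at which (2.4) and (D) also hold. Put $F=F_\xi$ and $\phi_n(x)=n^{1/2}[T(F+n^{-1/2}x)-T(F)]$.

*Step 2: passage to the limit.* From any subsequence extract one along which $\phi^\pm$ are defined and (2.4) and (2.13) hold for all $k$ and almost all $u$. For such $u$, call

$$(y,L)=\Big(J\sum u_is_i,\ t_k\cdot u\Big)$$

a *marked pair*. The points $y$ of marked pairs are dense in $E$.

Fix an integer $j\geq1$, put $\delta=j^{-1/2}$, and draw $jn$ observations from $F_{\xi+n^{-1/2}u}$. By (2.2), $n^{1/2}(F_{jn}-F)\Rightarrow y+\delta B$. Realize this convergence almost surely. For large $n$, (2.12) applies at $\xi+n^{-1/2}u$ with sample size $jn$, so its event occurs infinitely often with probability at least $p$. Suprema and infima over the balls of $\mathcal O$ converge along our subsequence. Writing $U(x,r)$ for an open ball in $E$, we conclude that

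$$P\{L-M\delta\le\phi^-\le\phi^+\le L+M\delta\text{ on }U(y+\delta B,\delta/M)\}\ge p. \tag{2.14}$$

*Step 3: the derivative is bounded.* Let $(y,L)$ and $(y',L')$ be marked pairs with $\|y-y'\|<\delta/M$. Since $p>1/2$, their events in (2.14) occur together with positive probability. The point $y+\delta B$ lies in both balls, so $|L-L'|\le2M\delta$. Optimizing over $j$ gives

$$|L-L'|\le3M^2\|y-y'\|\quad\text{when }\|y-y'\|<1/M.$$

By continuity and homogeneity, this inequality extends to all $u\in\mathbb R^k$ and $u'\in\mathbb R^{k'}$. Hence there is a linear functional $\ell$ on $E$, of norm at most $3M^2$, with $\ell(J\sum u_is_i)=t_k\cdot u$ for all $k$ and $u$. It does not depend on the subsequence.

*Step 4: a zero-one argument.* For $\eta>0$ consider the closed set $K=\{x\in E:\phi^+(x)\ge\ell(x)+\eta\}$. Given $x\in E$, choose a marked pair with $\|y-x\|<\delta/M$. On the event in (2.14),

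$$\phi^+(x+\delta B)\le\ell(y)+M\delta\le\ell(x+\delta B)+\delta(4M+3M^2\|B\|).$$

Since $1-p<1/2$, it follows that for all large $j$,

$$\sup_{x\in E}P\{x+j^{-1/2}B\in K\}\le\tfrac12.$$

Let $W$ be an $E$-valued Brownian motion with $W(1)$ distributed as $B$. The last bound gives

$$P\{W(1)\in K\mid W(t),\ t\le1-1/j\}\le\tfrac12.$$

By martingale convergence the left side tends almost surely to the indicator of $\{W(1)\in K\}$. So $P(B\in K)=0$.

Thus $\phi^+(B)\le\ell(B)$ almost surely, and by symmetry $\phi^-(B)\ge\ell(B)$. Define $\psi\in H$ by $\langle\psi,s\rangle=\ell(Js)$, so that $\ell(B)=\langle\psi,Z\rangle$. Then (2.1) and (2.9) give (i) along the extracted subsequence. Since $\psi$ is the same for all subsequences, (i) holds. ∎

REMARK. Step 4 applies equally at time $2$, and gives $\phi^\pm(\sqrt2B)=\ell(\sqrt2B)$ almost surely. Let $F_n^*$ be the empirical distribution of a bootstrap sample. By Giné and Zinn (1990), $n^{1/2}(F_n^*-F_n)$ converges to an independent copy of $B$, also when $\psi$ is adjoined to $\mathcal G$. Hence

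$$n^{1/2}[T(F_n^*)-T(F_n)]=n^{1/2}\int\psi\,d(F_n^*-F_n)+o_p(1).$$

The bootstrap is therefore consistent at almost every $F$ for which (D) and (i) hold.

EXAMPLE 3. The constant $1/2$ cannot be increased. Put $r_j=2^{-j^2}$ and

$$T(G)=\sum_{j\ge1}r_j\big(\lfloor m(G)/r_j\rfloor\bmod2\big).$$

Let $F$ be nondegenerate, $x=m(F)$, and $\hat F_n$ close. The terms with $r_j\le\frac12Mn^{-1/2}$ contribute at most $Mn^{-1/2}$ to $|T(\hat F_n)-T(F)|$. The other terms change only if $m(\hat F_n)$ leaves the cell containing $x$ in the finest remaining grid. One end of that cell is at least $\frac14Mn^{-1/2}$ from $x$. Therefore

$$\lim_{M\to\infty}\limsup_nP\{n^{1/2}|T(\hat F_n)-T(F)|>M\}\le\tfrac12.$$

On the other hand, for Lebesgue almost all $x$, the fractional parts $f_j$ of $x/r_j$ are positive and tend to zero along a subsequence. Along it take $n^{-1/2}\sim r_jf_j^{1/2}$. With probability tending to $1/2$, $m(F_n)$ enters the adjacent cell of length $r_j$. Then $|T(F_n)-T(F)|\ge r_j/2$, which is of larger order than $n^{-1/2}$, so (i) fails. This happens with probability one under (2.3) if $g_1=\arctan$ and $F_0$ is nondegenerate, because $m(F_\xi)$ then has a Lebesgue density.

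## 3. Applications

Condition (D) is assumed throughout this section.

**A) A converse to the delta method.** Suppose that a nondegenerate limit law for $T_n(F_n)$ is derived from (D) by the extended continuous mapping theorem, applied to maps defined on $\mathcal P$. This covers the ordinary, directional and higher order delta methods. Such a derivation proves (E). Hence, outside a null set of $F$, its limit is one of the three types in Theorem 1, and is normal if the functional is fixed. The Kolmogorov, chi-square and half-normal laws can be reached in this way only on null sets.

Conversely, suppose that $T_n(F_n)$ has a nondegenerate limit of another type on a set which is not null. Then at almost every point of that set, some close estimator destroys the limit. The cube root limits of Kim and Pollard (1990) must be unstable in this sense almost everywhere that they hold.

**B) Equivalence to order $a_n$.** Boos (1986) formulated equivalence of $T(\hat F_n)$ and $T(F_n)$ to a general order $a_n$, and considered $a_n=n$ for a minimum distance test of symmetry. By Theorem 2, a nondegenerate limit shared by all close estimators is confined to a null set unless $a_n=n^{1/2+o(1)}$. Limits of this kind at order $n$ can therefore hold only under hypotheses which are themselves null sets.

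**C) Robust functionals.** Suppose that

$$|T(G)-T(F)|\le C_F\|G-F\|\quad\text{for all }G\text{ in a neighborhood of }F.$$

Then alternative (ii) is impossible. At almost every such $F$, Theorem 3 and the remark after it give asymptotic linearity, a common normal limit (possibly degenerate) for all close estimators, and a consistent bootstrap. No differential has to be computed. For Lipschitz $T$ this is what the infinite-dimensional Rademacher theorem would lead one to expect; Theorem 3 needs only boundedness in probability. Two cases are the following.

1. *Distance to a model.* Let $T(F)=\inf_{G\in\mathcal M}\|F-G\|$, where $\mathcal M$ is any nonempty family that is separable in the norm. For the sup-norm on the line, $\mathcal M$ may be an arbitrary nonempty family of continuous distribution functions. No convexity, parametrization or uniqueness of the nearest point is needed.

2. *Maximal halfspace depth.* Let $T(F)=\sup_x\inf_{V\ni x}F(V)$, where $V$ runs over closed halfspaces of $\mathbb R^d$. This functional is Lipschitz for the halfspace norm. Its plug-in estimator is thus asymptotically linear at almost every $F$, in every dimension.

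## REFERENCES

Aronszajn, N. (1976), "Differentiability of Lipschitzian Mappings Between Banach Spaces," *Studia Mathematica*, 57, 147-190.

Bahadur, R. R. (1964), "On Fisher's Bound for Asymptotic Variances," *Annals of Mathematical Statistics*, 35, 1545-1552.

Bertsekas, D. P., and Shreve, S. E. (1978), *Stochastic Optimal Control: The Discrete Time Case*, New York: Academic Press.

Bogachev, V. I. (1998), *Gaussian Measures*, Providence: American Mathematical Society.

Boos, D. D. (1986), "Rates of Convergence for the Distance Between Distribution Function Estimators," *Metrika*, 33, 197-202. (The version used here is Institute of Statistics Mimeo Series #1390.)

Bücher, A., Segers, J., and Volgushev, S. (2014), "When Uniform Weak Convergence Fails: Empirical Processes for Dependence Functions and Residuals via Epi- and Hypographs," *Annals of Statistics*, 42, 1598-1634.

Cramér, H. (1936), "Über eine Eigenschaft der normalen Verteilungsfunktion," *Mathematische Zeitschrift*, 41, 405-414.

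Dal Maso, G. (1993), *An Introduction to Γ-Convergence*, Boston: Birkhäuser.

Dümbgen, L. (1993), "On Nondifferentiable Functions and the Bootstrap," *Probability Theory and Related Fields*, 95, 125-140.

Falconer, K. J. (2002), "Tangent Fields and the Local Structure of Random Fields," *Journal of Theoretical Probability*, 15, 731-750.

Fang, Z., and Santos, A. (2019), "Inference on Directionally Differentiable Functions," *Review of Economic Studies*, 86, 377-412.

Federer, H. (1969), *Geometric Measure Theory*, New York: Springer.

Giné, E., and Nickl, R. (2008), "Uniform Central Limit Theorems for Kernel Density Estimators," *Probability Theory and Related Fields*, 141, 333-387.

Giné, E., and Zinn, J. (1986), "Empirical Processes Indexed by Lipschitz Functions," *Annals of Probability*, 14, 1329-1338.

Giné, E., and Zinn, J. (1990), "Bootstrapping General Empirical Measures," *Annals of Probability*, 18, 851-869.

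Kim, J., and Pollard, D. (1990), "Cube Root Asymptotics," *Annals of Statistics*, 18, 191-219.

Mankiewicz, P. (1973), "On the Differentiability of Lipschitz Mappings in Fréchet Spaces," *Studia Mathematica*, 45, 15-29.

Putter, H., and van Zwet, W. R. (1996), "Resampling: Consistency of Substitution Estimators," *Annals of Statistics*, 24, 2297-2318.

Shapiro, A. (1991), "Asymptotic Analysis of Stochastic Programs," *Annals of Operations Research*, 30, 169-186.

van der Vaart, A. W. (1994), "Weak Convergence of Smoothed Empirical Processes," *Scandinavian Journal of Statistics*, 21, 501-504.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Yukich, J. E. (1992), "Weak Convergence of Smoothed Empirical Processes," *Scandinavian Journal of Statistics*, 19, 271-279.
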